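\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cV{{\mathcal V}}

\begin{document}
\mainmatter
\title{The Worst Case of Shortest Path Augmentation on Regular Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shortest path augmentation on regular spaces}
\institute{}
\maketitle

\begin{abstract}
Faigle, Kern and Peis bounded the number of shortest path augmentations for the max-flow problem in a regular space on $m$ elements by $m^2$. We show that the worst case, taken over all instances and all choices among shortest paths, is $m^2/8-\Theta(m\log m)$. The lower bound comes from flows on directed graphs with parallel arcs. For co-flows on such graphs we obtain $m^2/8-O(m^{3/2})$ augmentations, so the constant $1/8$ is sharp there as well.
\end{abstract}

\section{Introduction}
Let $\cV\subseteq\R^E$ be the kernel or the row space of a totally unimodular matrix with $m=|E|$ columns. Given an element $r\in E$ and capacities $c_e\in\R_+$ for the other elements, consider the problem
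\begin{equation}\label{eq.problem}
\max f_r\quad\mbox{s.t.}\quad f\in\cV,\quad 0\le f_e\le c_e\ \ (e\ne r).
\end{equation}
For the incidence matrix of a directed graph $G=(V,E)$, the kernel gives the usual max-flow problem with return arc $r$, and the row space gives the \emph{co-flow} problem. The common framework goes back to Minty~\cite{Minty}.

\medskip
Dinic~\cite{Dinic} and Edmonds and Karp~\cite{EK} showed that $O(|V||E|)$ augmentations along shortest paths produce a maximum flow in a graph. Faigle, Kern and Peis~\cite{FKP} proved the bound $m^2$ for the general problem (\ref{eq.problem}), and thus for co-flows. De Loera, Hemmecke and Lee~\cite{DHL} trace such a result back to unpublished work of Bland and prove the bound $m(\rho+1)$, where $\rho=m-\dim\cV$. In the other direction, the networks of Zadeh~\cite{Zadeh72} and Galil~\cite{Galil} show that $|V||E|$ is the right order of magnitude for flows. So the exponent in $m^2$ cannot be lowered, and the question is how large the worst case actually is.

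\medskip
We determine its leading term and the order of its second term. If any shortest path may be chosen, the largest possible number of augmentations is
$$
m^2/8-\Theta(m\log m).
$$
A bad network of the classical type fills and empties the same arcs many times, but it spends new arcs on every reversal. Our examples get by with $O(\log m)$ dimensions to control $\Theta(m)$ reversals, because the controlling arcs are themselves reset and used again. Conversely, a duality argument shows that a logarithmic number of dimensions must lie idle on average, in every regular space. Our flow networks are not planar, so co-flows need a separate construction. It yields $m^2/8-O(m^{3/2})$ augmentations. Throughout, graphs may have parallel arcs and logarithms are binary.

\section{Regular spaces}\label{sec.regular}
We use the terminology of~\cite{FKP}. A nonzero vector of a space $\cV\subseteq\R^E$ is \emph{elementary} if its support is minimal under inclusion, and \emph{primitive} if moreover its entries lie in $\{-1,0,1\}$. The space is \emph{regular} if all elementary vectors are multiples of primitive ones. The regular spaces are exactly those considered in the introduction. A vector $p$ \emph{conforms} to $x$ if $p_e\ne0$ implies $p_ex_e>0$. We need the following standard facts about a regular space $\cV$ (see Tutte~\cite{Tutte}).

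\begin{enumerate}
\item[(R1)] The orthogonal complement $\cV^\perp$ is regular.
\item[(R2)] Every $x\in\cV$ is a nonnegative combination of primitive vectors conforming to $x$. If $x$ is integral, it is a sum of such vectors.
\item[(R3)] For $F\subseteq E$, the space $\cV_F=\{x\in\cV\mid x_e=0\mbox{ for all }e\in F\}$ is regular. Its primitive vectors are the primitive vectors of $\cV$ that it contains.
\end{enumerate}

We write $d=\dim\cV$ and $\rho=m-d$. An elementary vector has at most $\rho+1$ nonzero entries.

\section{Runs and certificates}\label{sec.runs}
We assume that $\cV$ does not contain the unit vector of $r$, since (\ref{eq.problem}) is unbounded otherwise. A \emph{path} is a primitive vector $P$ with $P_r=1$. The \emph{length} of a vector $x$ is
$$
\ell(x)=\sum_{e\ne r}|x_e|.
$$
For a path this is one less than the length used in~\cite{FKP}, and it lies in $\{1,\dots,\rho\}$.

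\medskip
A \emph{state} is a vector $f\in\R^E$ with $0\le f_e\le c_e$ for all $e\neq r$. For the sake of an induction, we do not require $f\in\cV$. A \emph{direction} at $f$ is a vector $x\in\cV$ with $x_r=1$ such that $f+\varepsilon x$ is a state for some $\varepsilon>0$. A path that is a direction is \emph{augmenting}. A \emph{run} is a sequence of augmentations $f\mapsto f+\varepsilon P$, each along a shortest augmenting path $P$ and with $\varepsilon$ maximal.

\medskip
Let $N(m)$ be the largest number of augmentations in a run that starts at $f=0$, over all instances of (\ref{eq.problem}) with $m$ elements. Define $N_{\rm flow}(m)$ and $N_{\rm co}(m)$ in the same way for flows and co-flows on directed graphs with $m$ arcs. Our goal is the following result.

\begin{theorem}\label{t.main}
Both $N(m)$ and $N_{\rm flow}(m)$ are of the form $m^2/8-\Theta(m\log m)$. Moreover, $N_{\rm co}(m)\ge m^2/8-O(m^{3/2})$.
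\end{theorem}

All our bounds rely on the dual description of shortest paths. A \emph{certificate of value $\lambda$} for a state $f$ is a vector $y\in\cV^\perp$ with $y_r=-\lambda$ such that, for all $e\ne r$,
\begin{equation}\label{eq.cert}
y_e\le1\ \mbox{ unless }f_e=c_e,\qquad y_e\ge-1\ \mbox{ unless }f_e=0.
\end{equation}

\begin{lemma}\label{l.cert}
Let $f$ be a state.
\begin{itemize}
\item[(i)] If $x$ is a direction and $y$ a certificate of value $\lambda$, then $\lambda\le\ell(x)$. Equality holds if and only if $y_ex_e=|x_e|$ for all $e\ne r$.
\item[(ii)] If equality holds and $x$ is integral, then $x$ is a shortest augmenting path.
\item[(iii)] If $P$ is a shortest augmenting path, some certificate has value $\ell(P)$. We call such a certificate \emph{optimal}.
\end{itemize}
\end{lemma}

\begin{proof}
Orthogonality gives $\lambda=\sum_{e\ne r}y_ex_e$, and (\ref{eq.cert}) gives $y_ex_e\le|x_e|$. This proves (i).

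In (ii), fact (R2) provides an augmenting path $P$ with $\ell(x)=\ell(P)+\ell(x-P)$. Since $\ell(P)\ge\lambda=\ell(x)$, we have $x=P$. By (i), no augmenting path is shorter.

By (R2) again, the minimum of $\ell$ over all directions is attained at an augmenting path. The linear programming dual of this minimization asks for a certificate of maximum value, which proves (iii). \qed
\end{proof}

\section{The upper bound}\label{sec.upper}

\begin{theorem}\label{t.upper}
In a regular space of dimension $d$, a run whose path lengths lie among $2T$ consecutive integers has at most
\begin{equation}\label{eq.upper}
T\Bigl(d-\frac19\min\{d,\log T\}\Bigr)
\end{equation}
augmentations. In particular, this bound holds for every run with $T=\lceil\rho/2\rceil$.
\end{theorem}

The proof rests on the fact that certificates change slowly during a run.

\subsection{Moving a certificate}
The next lemma takes over the role that monotone distance labels play in graphs. Its proof is a proximity argument of the kind used in~\cite{CGST}.

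\begin{lemma}\label{l.move}
Suppose a run uses the path $P$ at the state $f$, and let $y$ be an optimal certificate for $f$. If $Q$ is $P$ or a later path of the run, then $\ell(Q)\geq\ell(P)$ and
$$
|Q_e-y_e|\le\ell(Q)-\ell(P)\quad\mbox{for all $e\ne r$ with $Q_e\ne0$.}
$$
\end{lemma}

\begin{proof}
Let $f'$ be the next state and $P'$ the path used there. By Lemma~\ref{l.cert}(i), $|y_e|=1$ holds for every $e\ne r$ with $f'_e\ne f_e$. So $y$ is also a certificate for $f'$, and $\delta=\ell(P')-\ell(P)$ is nonnegative.

Let $y^*$ be an optimal certificate for $f'$. By (R1) and (R2), we have $y^*-y=\sum_i\alpha_iq^i$ with $\alpha_i\ge0$ and primitive vectors $q^i\in\cV^\perp$ that conform to $y^*-y$. Put
$$
y'=y+\sum_{i:\,q^i_r\ne0}\alpha_iq^i .
$$
The coefficients in this sum add up to $\delta$, so $|y'_e-y_e|\le\delta$ for all $e$. Each $y'_e$ lies between $y_e$ and $y^*_e$, and $y'_r=y^*_r$. Hence $y'$ is an optimal certificate for $f'$.

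Iterating, we reach an optimal certificate for the state at which $Q$ is used. It differs from $y$ by at most $\ell(Q)-\ell(P)$ in each entry. By Lemma~\ref{l.cert}(i), it coincides with $Q$ on the support of $Q$ outside $r$. \qed
\end{proof}

\begin{lemma}\label{l.block}
For any $\lambda$, a run has at most $d$ augmentations of length $\lambda$ or $\lambda+1$.
\end{lemma}

\begin{proof}
An augmentation along $P$ drives some $e\ne r$ with $P_e\ne0$ to one of its bounds. The next path $Q$ that uses $e$ has $Q_e=-P_e$. As $y_e=P_e$ in Lemma~\ref{l.move}, we get $\ell(Q)\ge\ell(P)+2$. So each of the paths in question has an element that none of the later ones uses, and they are linearly independent. \qed
\end{proof}

\subsection{Idle dimensions}
An element with large $|y_e|$ stays at its bound for a long time. This is a temporary version of the variable fixing of Tardos~\cite{Tardos}. We trade the number of such elements against the time for which they stay fixed.

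\begin{lemma}\label{l.idle}
Let $P$ be a path of a run, and suppose that $\cV$ contains a path $P^0$ with $\ell(P^0)\le\ell(P)-T$, where $T>0$. Then there are $j\ge1$ and $F\subseteq E\setminus\{r\}$ with $\dim\cV_F=d-j$ such that $\cV_F$ contains $P$ and all later paths of length at most $\ell(P)+2+T/2^j$.
\end{lemma}

\begin{proof}
Let $P$ be used at $f$. Choose an optimal certificate $y$ for which the set $X=\{e\ne r\mid |y_e|>1\}$ is minimal. No nonzero $z\in\cV^\perp$ has its support in $X$. Otherwise we could move $y$ along $z$ or $-z$ until some entry in $X$ first reaches absolute value $1$, and obtain an optimal certificate with a smaller set $X$. Hence $\dim\cV_F=d-|F|$ for all $F\subseteq X$.

Let $\xi_1\ge\xi_2\ge\dots$ be the numbers $|y_e|-1$ with $e\in X$. From
$$
\ell(P)=\sum_{e\ne r}y_eP^0_e\le\ell(P^0)+\sum_i\xi_i
$$
we get $\sum_i\xi_i\ge T$. So $\xi_j>T/2^j$ for some $j$. Let $F$ consist of the elements that belong to $\xi_1,\dots,\xi_j$.

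Consider $e\in F$, say with $y_e>1$. Then $f_e=c_e$, so the first path $Q$ from $P$ on that uses $e$ has $Q_e=-1$. Lemma~\ref{l.move} yields
$$
\ell(Q)-\ell(P)\ge1+y_e>2+T/2^j .
$$
The case $y_e<-1$ is symmetric. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{t.upper}.}
We use induction on $T$, for all regular spaces at once. The case $T=1$ is Lemma~\ref{l.block}. Let $T\ge2$. We may assume that the run is nonempty and that the $2T$ integers begin with the length of its first path $P^0$. Split them into $T$ consecutive pairs. We collect the pairs into consecutive groups, where group $i$ has $T_i$ pairs and is assigned a number $j_i$.

Group $0$ has $T_0=\lceil T/2\rceil$ and $j_0=0$. Suppose group $i\ge1$ is to begin with the integer $\lambda$, so that $\lambda\ge\ell(P^0)+T$. Apply Lemma~\ref{l.idle} to the first path of length at least $\lambda$, and let $j_i$ and $F$ be the result. Group $i$ consists of the next $\lceil T/2^{j_i+1}\rceil$ pairs, or of all remaining pairs if there are fewer. Its integers are smaller than $\lambda+1+T/2^{j_i}$. So the paths with lengths in this group lie in $\cV_F$, and by (R3) they form a run in $\cV_F$. If there is no path of length at least $\lambda$, group $i$ takes all remaining pairs and we put $j_i=1$.

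All $T_i$ are smaller than $T$. Write $\psi=\min\{d,\log T\}$ and note that
$$
\min\{d-j_i,\log T_i\}\ge\psi-j_i-\log(T/T_i).
$$
By induction, group $i$ therefore accounts for at most
$$
T_i\Bigl(d-\frac\psi9\Bigr)-\frac{T_i}9\Bigl(8j_i-\log\frac T{T_i}\Bigr)
$$
augmentations. It remains to show $\sum_iT_i\log(T/T_i)\le8\sigma$, where
$$
\sigma=\sum_iT_ij_i\ge\lfloor T/2\rfloor\ge T/3.
$$
Since $\log z\le z$, the first and the last group together contribute at most $2T\le6\sigma$. Every other group satisfies $\log(T/T_i)\le j_i+1\le2j_i$, so these groups contribute at most $2\sigma$. \qed

\section{Long runs for flows}\label{sec.flows}

\begin{theorem}\label{t.flows}
There is a constant $C$ with the following property. For all integers $\rho\ge C$ and $d\ge C\log\rho$, some flow problem on a directed graph with these parameters has a run from $f=0$ with at least
$$
\tfrac12\,(d-C\log\rho)(\rho-C\log\rho)
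$$
augmentations.
\end{theorem}

Our network is built in levels. A single level reverses a set of central arcs again and again, as in~\cite{Zadeh72,Galil}, and on its own gives about $m^2/16$ augmentations. Resetting an inner network by sending flow through it backwards is an idea from Zadeh's min-cost flow example~\cite{Zadeh73} (see also~\cite{DS}). There, backward arcs have negative cost. Here every arc has length $1$ in both directions, and we can afford the path length to grow by only $2$ in almost every reversal.

In this section and the next, a capacity is \emph{ample} if it is an integer larger than the total amount of all augmentations that we perform.

\subsection{The network}
Fix $b\ge1$ and multiples $n_1,\dots,n_k\ge12$ of $6$. We define networks $G_0\subset G_1\subset\dots\subset G_k$. Each $G_i$ has six \emph{ports} $v_i(j)$, $j\in\Z_6$. Its source is $v_i(0)$ and its sink is $v_i(3)$.

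The network $G_0$ has two vertices $a_0,a_1$ and $b$ parallel \emph{central arcs} $(a_0,a_1)$ of capacity $1$. Its ports are $v_0(j)=a_{j\bmod2}$. We obtain $G_i$ from $G_{i-1}$ by adding \emph{level $i$}:

\begin{itemize}
\item For $p\in\{0,1\}$, \emph{rail $p$} is a path through new vertices $u_i^p(0),\dots,u_i^p(n_i)$, called \emph{nodes}, with $3^{i-1}$ arcs between consecutive nodes.
\item A \emph{spoke}, which is a single arc, joins each node $u_i^p(x)$ to the port $v_{i-1}(3p+x)$.
\item The arcs of rail $0$ point towards increasing $x$, and its spokes point down into $G_{i-1}$. The arcs of rail $1$ point towards decreasing $x$, and its spokes point up.
\item The spokes with $x<n_i$ have capacity $3^{i-1}b$. All other new arcs have ample capacity.
\item The new ports are $v_i(3p+q)=u_i^p(3q)$ for $p\in\{0,1\}$ and $q\in\{0,1,2\}$.
\end{itemize}

Let $s$ and $t$ be the source and the sink of $G_k$, and add the arc $r=(t,s)$. With $R=\sum_in_i3^{i-1}$, the graph has $2R+2k+2$ vertices and $b+2R+2\sum_i(n_i+1)+1$ arcs. Its flow space thus has
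\begin{equation}\label{eq.size}
\rho=2R+2k+1,\qquad d=b+2\sum_in_i .
\end{equation}

\subsection{The run}
Let $k\ge1$. We describe \emph{rounds} $\tau=0,\dots,n_k3^{k-1}-1$. Put $J_i=\lfloor\tau/3^i\rfloor$. For each level we define a rail $p_i$, an exit node $x_i$ and an entry node $h_i$ by
$$
\begin{array}{llll}
p_k=0,& x_k=J_{k-1},& h_k=0,&\\
p_i=J_{i+1}\bmod2,\quad& x_i=J_{i-1}\bmod9,\quad& h_i=3\lfloor x_i/3\rfloor\quad&(1\le i<k).
\end{array}
$$
The spoke at the exit node of level $i$ leads to $v_{i-1}(3p_i+x_i)=v_{i-1}(J_{i-1})$. For $i<k$, the entry node of level $i$ is $v_i(J_i)$. So the following \emph{route} is well defined. From $s$ it descends through the levels, following rail $p_i$ from node $h_i$ to node $x_i$ and then taking the spoke. It arrives at $a_{\tau\bmod2}$ and crosses a central arc. It then ascends to $t$ symmetrically, following rail $1-p_i$ from node $x_i$ to node $h_i$. Its length is $2A_k$, where
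\begin{equation}\label{eq.A}
A_0=\tfrac12,\qquad A_i=A_{i-1}+1+3^{i-1}(x_i-h_i).
\end{equation}
Round $\tau$ consists of $b$ \emph{steps}, one for each central arc. A step sends one unit along the route through that arc.

\begin{lemma}\label{l.feasible}
Starting from $f=0$, every step is a feasible and maximal augmentation. During a round, the spokes of level $i$ at nodes $x<x_i$ cannot be traversed downwards from rail $p_i$, nor upwards to rail $1-p_i$. After the last round, the flow on $G_{k-1}$ is zero and the spokes of level $k$ with $x<n_k$ are saturated.
\end{lemma}

\begin{proof}
The central arcs are filled in even rounds and emptied in odd rounds. So no step could carry more than one unit. The arcs of level $k$ are only used forwards, and each of its spokes with $x<n_k$ is filled in $3^{k-1}$ consecutive rounds.

For $1\le i<k$, the use of level $i$ has period $2\cdot3^{i+1}$. In the first half of a period, $p_i=0$ and all arcs are used forwards. The spokes at the nodes $0,\dots,8$ are filled in this order, each in $3^{i-1}$ rounds. In the second half, the same arcs are used backwards in the same order, which empties them again. Finally, the number of rounds is a multiple of $2\cdot3^k$, and hence of every period. \qed
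\end{proof}

\begin{lemma}\label{l.shortest}
Every step uses a shortest augmenting path.
\end{lemma}

\begin{proof}
Fix a round. We construct a potential $\phi$ on the vertices that increases by at most $1$ along every residual arc and has $\phi(t)-\phi(s)=2A_k$. We proceed level by level. For $i<k$, the port values $w_j=\phi(v_i(j))$ will satisfy
\begin{equation}\label{eq.ports}
w_{j+3}=-w_j,\qquad w_{J_i}=-A_i,\qquad|w_j|\le A_i,\qquad|w_{j+1}-w_j|\le3^i .
\end{equation}
For $i=0$, give $a_{\tau\bmod2}$ the value $-\frac12$ and the other vertex the value $\frac12$.

Let $1\le i\le k$, and abbreviate $g=3^{i-1}$, $A=A_{i-1}$ and $h=h_i$. Let $\omega(x)$ be the potential at the lower end of the spoke at node $x$ of rail $p_i$. By (\ref{eq.ports}),
$$
\omega(x+3)=-\omega(x),\quad\omega(x_i)=-A,\quad|\omega(x)|\le A,\quad|\omega(x+1)-\omega(x)|\le g.
$$
Define
$$
\gamma(x)=g\,|x-h|-A_i,\qquad\chi(x)=\min\{\gamma(x),\,\omega(x)+1\}.
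$$
Give node $x$ the potential $\chi(x)$ on rail $p_i$ and $-\chi(x)$ on the other rail, and interpolate linearly between nodes. Since $|\chi(x+1)-\chi(x)|\le g$, the potential changes by at most $1$ along each rail arc. By (\ref{eq.A}),
\begin{equation}\label{eq.ahead}
\gamma(x)=g(x-x_i)-A-1\ge\omega(x)-1\qquad\mbox{for }x\ge x_i.
\end{equation}
So $|\chi(x)-\omega(x)|\le1$ for $x\ge x_i$, which settles the spokes at these nodes. By Lemma~\ref{l.feasible}, a spoke at a node $x<x_i$ of either rail can only be traversed in the direction in which the potential changes by $\chi(x)-\omega(x)$, and this is at most $1$.

Moreover, $\chi(h)=-A_i$ and $-A_i\le\chi(x)\le A+1\le A_i$ for all $x$. For $i=k$ this completes the construction. For $i<k$ it gives all of (\ref{eq.ports}), except for the last inequality when the two ports lie on different rails. That case reads
\begin{equation}\label{eq.seam}
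|\chi(0)+\chi(6)|\le3g.
\end{equation}

On every level below $k$, the exit node is at most two nodes past the entry node. So (\ref{eq.A}) gives $A\le g+i-\frac32$, and $2i-1\le3^{i-1}$ yields
$$
2A+2\le3g .
$$
Hence $\chi(0)+\chi(6)\le3g$. For the lower bound put $\mu=\gamma(h+3)$. As $h+3>x_i$, we obtain from (\ref{eq.ahead}) that
$$
\mu\ge\omega(h+3)-1\ge-A-1\geq-3g/2 .
$$
If $h=3$, then $\gamma(0)=\gamma(6)=\mu$. So $\chi(0)$ and $\chi(6)$ are both at least $-A-1$, and (\ref{eq.seam}) follows. Otherwise, write $\{0,6\}=\{h,x\}$. Then $\chi(h)=\mu-3g$, while
$$
\gamma(x)=\mu+3g\ge-\mu\quad\mbox{and}\quad\omega(x)+1=1-\omega(h+3)\ge-\mu .
$$
Thus $\chi(x)\ge-\mu$, and (\ref{eq.seam}) follows again. \qed
\end{proof}

When the top level is used up, the level below takes its place.

\begin{lemma}\label{l.continue}
The network $G_k$ has a run from $f=0$ with at least $bR$ augmentations.
\end{lemma}

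\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. The rounds above provide $bn_k3^{k-1}$ augmentations. Afterwards, the only residual arc that leaves rail $0$ of level $k$ is its last spoke, which leads to the source of $G_{k-1}$. The only one that enters rail $1$ is its last spoke, which comes from the sink of $G_{k-1}$. A simple residual $(s,t)$-path can therefore neither return to rail $0$ nor leave rail $1$. It consists of the two complete rails, these two spokes and an augmenting path of $G_{k-1}$. This remains true after further augmentations. Since $G_{k-1}$ carries the zero flow, we may continue with the run given by the induction hypothesis. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{t.flows}.}
Every multiple $R\ge12$ of $6$ can be written as $\sum_{i=1}^kn_i3^{i-1}$ with all $n_i\in\{12,18,\dots,42\}$. Indeed, for $R\le42$ take $k=1$. Otherwise choose $n_1\in\{12,18,24\}$ congruent to $R$ modulo $18$, and continue with $(R-n_1)/3$, which is again a multiple of $6$ and at least $12$. Clearly $k\le\log R$.

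Let $R$ be the largest multiple of $6$ with $2R+2\log\rho+1\le\rho$, and put
$$
b=d-2\sum_in_i\ge d-84\log\rho .
$$
For $C$ large enough, $R\ge12$ and $b\ge1$. By (\ref{eq.size}), the flow space of $G_k$ has dimension $d$ and codimension at most $\rho$. We add pendant arcs until the codimension equals $\rho$. As $2R\ge\rho-2\log\rho-13$, Lemma~\ref{l.continue} gives the claim. \qed

\section{Long runs for co-flows}\label{sec.coflows}

\begin{theorem}\label{t.coflows}
For every $b\ge1$ and every odd $K\geq1$, some co-flow problem on a directed graph with $b+6K^2+42K+61$ arcs has a run from $f=0$ with $bK(3K-2)$ augmentations.
\end{theorem}

We now take $r=(s,t)$. A vertex set $S$ with $s\in S$ and $t\notin S$ defines a co-flow that is $+1$ on the arcs leaving $S$, $-1$ on those entering $S$, and $0$ elsewhere. The arcs in its support are \emph{cut}. A certificate is an $(s,t)$-flow on $E\setminus\{r\}$, with values of either sign, that obeys (\ref{eq.cert}). By Lemma~\ref{l.cert}, a direction defined by $S$ is a shortest augmenting path if some certificate sends exactly one unit out of $S$ along each cut arc other than $r$.

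\subsection{The graph and its cuts}
A \emph{zigzag of width $w$} has vertices $z_0,\dots,z_{K+2}$. Consecutive vertices are joined by $w$ parallel \emph{ribs}. For $1\le i\le K+1$, a single edge, called \emph{string $i$}, joins $z_{i-1}$ and $z_{i+1}$. The \emph{roots} are $z_0$ and $z_1$, and the \emph{tip} is $z_{K+2}$.

The zigzag is in \emph{position} $k\in\{1,\dots,K\}$ with respect to $S$ if $z_0,\dots,z_k$ alternate between the two sides of the cut and $z_k,\dots,z_{K+2}$ lie on the same side. The cut edges are then string $k$ and the ribs between $z_0$ and $z_k$.

\medskip
Our graph consists of $r$, six \emph{terminals} $x_q$ with $q\in\Z_6$, and the following parts, which share only the vertices named.
\begin{itemize}
\item A directed \emph{chain} of $b$ arcs of capacity $1$ from a vertex $a_0$ to a vertex $a_1$. Indices of $a$ are read modulo $2$.
\item Six zigzags $Y_q$ of width $K+2$ with roots $\{s,t\}$ and tip $x_q$. Here $z_1=s$ for $q\in\{1,2,3\}$, and $z_1=t$ otherwise.
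\item Six zigzags $Z_q$ of width $1$ with $z_0=x_q$ and $z_1=x_{q+1}$.
\item Six \emph{links}. Link $q$ consists of two arcs, from a new vertex $o_q$ to the tip of $Z_q$ and to $a_q$.
\end{itemize}
The number of arcs is
$$
1+b+6\bigl((K+2)^2+K+1\bigr)+6(2K+3)+12=b+6K^2+42K+61 .
$$

We first list the cuts, and then fix the remaining orientations and capacities. There are \emph{periods} $j=0,\dots,3K-3$. Each period has \emph{rounds} $k=1,\dots,K$, and each round has $b$ \emph{steps}. In round $k$ of period $j$, the set $S$ is given by the following rules.
\begin{enumerate}
\item The terminals in $S$ are $x_{j+1},x_{j+2},x_{j+3}$.
\item Each $Y_q$ starts in position $1$ and advances by one position whenever $x_q$ changes sides. This happens every third period, so $K-1$ times in all.
\item $Z_{j+1}$ and $Z_{j+2}$ lie inside $S$, while $Z_{j+4}$ and $Z_{j+5}$ lie outside. The two \emph{active} zigzags $Z_j$ and $Z_{j+3}$ are in position $k$.
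\item The vertex $a_j$ is on the side of the tip of $Z_j$, and $a_{j+3}$ is on the side of the tip of $Z_{j+3}$. A vertex $o_q$ is in $S$ if and only if at least one of its neighbours is.
\item In step $i$ of the round, the $i$-th arc of the chain is its only cut arc.
\end{enumerate}
The tip of $Z_j$ is in $S$ exactly for odd $k$, and the tip of $Z_{j+3}$ exactly for even $k$. So rule~5 is consistent with rule~4. Number the rounds by $\tau=jK+k-1$. Since $K$ is odd, the end of the chain that lies in $S$ is $a_\tau$.

Orient each zigzag edge so that it leaves $S$ when it is cut for the first time, and arbitrarily if it is never cut. For $i\le K$, string $i$ of $Z_q$ has capacity $b$. The capacity of string $i\le K$ of $Y_q$ is the number of steps that $Y_q$ spends in position $i$. All capacities not yet specified are ample.

\begin{lemma}\label{l.cofeasible}
Starting from $f=0$, adding the co-flows of these cuts one after the other is a sequence of feasible and maximal augmentations. While a zigzag is in position $k$, condition (\ref{eq.cert}) allows any nonnegative amount to be sent along a string $i<k$: from $z_{i-1}$ to $z_{i+1}$ if $z_{i-1}\in S$, and from $z_{i+1}$ to $z_{i-1}$ otherwise.
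\end{lemma}

\begin{proof}
The chain arcs are filled in the rounds with even $\tau$ and emptied in the others, so no step could be longer. The arcs of the links and of the $Y_q$ never enter $S$, and their capacities suffice by definition. The edges of $Z_q$ are cut only while $Z_q$ is active. From one active period to the next, all its vertices have their sides exchanged. So the active periods alternately raise the values on $Z_q$ from zero and return them to zero. Within an active period, each string $i\le K$ is cut in exactly $b$ steps.

In either kind of zigzag, string $i$ has therefore reached a bound at the end of position $i$. In that position $z_{i-1}$ was already on its present side, and $z_{i+1}$ was on the other side. So the inequality of (\ref{eq.cert}) that no longer applies is the one for the stated direction. \qed
\end{proof}

\subsection{The certificates}

\begin{lemma}\label{l.zigzag}
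Suppose that a zigzag of width $w$ is in position $k$ at some step, and let $1\le\eta\le w$. Then there is a flow on its arcs with the following properties.
\begin{itemize}
\item[(i)] It obeys (\ref{eq.cert}), sends one unit out of $S$ along each cut arc, and is conserved at $z_2,\dots,z_{K+1}$.
\item[(ii)] The tip absorbs $\eta$ units if it lies in $S$, and emits $\eta$ units otherwise.
\item[(iii)] The root in $S$ emits, and the other root absorbs, an amount between $1$ and $kw+1+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the tip lie in $S$. The other case follows by exchanging the sides and reversing the flow. Send one unit out of $S$ along each cut rib, and one unit along $z_k,z_{k+1},z_{k-1}$. Next send $\eta$ units from $z_k$ to $z_{k+2}$, one along string $k+1$ and the others along the ribs, and pass them on along the ribs to the tip. Each set of $w$ parallel uncut ribs now carries at most $\eta\le w$ units, which we spread evenly.

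Among $z_0,\dots,z_k$, the vertices in $S$ only emit flow, $kw+1+\eta$ units in total. The others only absorb flow, $kw+1$ units in total. The strings $1,\dots,k-1$ connect each of these vertices to the root on its own side. By Lemma~\ref{l.cofeasible}, we may use them to supply the former vertices from the root in $S$, and to drain the latter into the other root. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{t.coflows}.}
There are $bK(3K-2)$ steps. In view of Lemma~\ref{l.cofeasible}, it suffices to find a certificate for each step that sends one unit out of $S$ along every cut arc other than $r$. Let $j$ be the current period.

Apply Lemma~\ref{l.zigzag} with $\eta=1$ to the two active zigzags. One of their tips lies in $S$ and receives one unit. Send this unit through its link, the chain and the link of the other active zigzag to the other tip. On this way it crosses the cut exactly once, in the chain.

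Next send two units from $x_{j+2}$ to $x_{j+5}$, using ribs and links only. One passes through $Z_{j+1}$, $a_{j+1}$ and $Z_{j+5}$, and the other through $Z_{j+2}$, $a_j$ and $Z_{j+4}$. Each leaves $S$ exactly once and does not return. Together they traverse the four remaining links.

So far, each terminal $x_q$ in $S$ emits, and each terminal $x_q$ outside $S$ absorbs, a net amount $\eta_q$ with $1\le\eta_q\le K+2$. Apply Lemma~\ref{l.zigzag} to $Y_q$ with $\eta=\eta_q$. The resulting flow is conserved everywhere except at $s$ and $t$, and it is the required certificate. \qed

\paragraph{Proof of Theorem~\ref{t.main}.}
Apply Theorem~\ref{t.upper} with $T=\lceil\rho/2\rceil$, and note that $dT\le d(\rho+1)/2\le(m+1)^2/8$. If $d$ or $\rho$ is smaller than $m/4$, then $dT\le3m^2/32+m/2$. Otherwise $T\ge m/8$, and for $m\ge8$ the bound (\ref{eq.upper}) is at most
$$
\frac{(m+1)^2}8-\frac m{72}\log\frac m8 .
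$$
Hence $N_{\rm flow}(m)\le N(m)\le m^2/8-\Omega(m\log m)$. Theorem~\ref{t.flows} with $d=\lfloor m/2\rfloor$ and $\rho=\lceil m/2\rceil$ gives $N_{\rm flow}(m)\ge m^2/8-O(m\log m)$.

For co-flows, let $K$ be the largest odd integer with $12K^2\le m$, and put $b=m-6K^2-42K-61$. Then $b\ge m/2-O(\sqrt m)$ and $K(3K-2)\ge m/4-O(\sqrt m)$. Theorem~\ref{t.coflows} gives $N_{\rm co}(m)\ge m^2/8-O(m^{3/2})$. \qed

\section*{Final remarks}
Theorems~\ref{t.upper} and~\ref{t.flows} also apply when $d$ and $\rho$ are far apart. The worst case for given $d$ and $\rho$ is $(\frac12+o(1))\,d\rho$ whenever $\rho\to\infty$ and $d/\log\rho\to\infty$. For a connected graph, $d\rho$ equals $(|V|-1)(|E|-|V|+1)$ for flows and co-flows alike.

\medskip
For co-flows we have not determined the second term. Our results place $m^2/8-N_{\rm co}(m)$ between the orders $m\log m$ and $m^{3/2}$.

\medskip
As in~\cite{FKP}, a run may pick any shortest path, and our examples make use of this freedom. We do not know whether a suitable rule for breaking ties lowers the constant $1/8$.

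\end{document}
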